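\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Approximate Nash equilibria in multiobjective interval-valued games: Sufficient KKT conditions imply existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent{\bf Abstract}.
We show that a multiobjective interval-valued game has a weak Nash equilibrium whenever each player's KKT conditions are sufficient for optimality. The strategy sets may be any compact sets defined by Lipschitz constraints satisfying the basic constraint qualification. No assumption is made on their topology or on that of the best replies. The same principle holds for weak $\varepsilon$-Nash and weak $\varepsilon$-quasi Nash equilibria, and for the latter a sharp growth bound on the widths can replace compactness. In the compact case, the cohomology of the strategy space injects into that of the equilibrium set. Finally, if a player is affected by her opponents through a $d$-dimensional parameter, then only her KKT points of Morse index at most $d$ need to be optimal, and this bound is best possible.

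\noindent\hrulefill

\section{Introduction}\label{sec1}

Interval-valued functions describe objectives whose data are known only within bounds, and the order of Ishibuchi and Tanaka \cite{IT} compares their values by center and width. For multiobjective problems under this order, Zhang, Liu and Huang \cite{ZLH} proved the existence of two kinds of approximate solutions modelled on those of Loridan \cite{Loridan}. They then considered a game whose strategy sets are given by nonconvex Lipschitz constraints, and introduced its weak $\varepsilon$-Nash and weak $\varepsilon$-quasi Nash equilibria. They derived KKT conditions for both notions, and showed that those for the second are sufficient under generalized convexity. They did not discuss whether the equilibria exist. This suggests the following question: \emph{if the KKT conditions are sufficient for every player, must the game have an equilibrium?}

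For smooth losses on compact convex sets the answer is yes, because the players' joint KKT system is a solvable variational inequality. However, the strategy sets of \cite{ZLH} may have holes, and then both standard approaches need topological hypotheses. The first approach applies the Eilenberg--Montgomery theorems \cite{EM} to the best replies. Debreu \cite{Debreu} assumed contractible strategy sets and contractible sets of best replies. Tesfatsion \cite{Tesfatsion} allowed nonacyclic strategy sets, but required acyclic sets of best replies and a nonzero Lefschetz number. The recent theorem of Jordan and Kamgarpour \cite{JK} on coupled constraints also rests on contractibility. The second approach solves the joint first-order system, and the results of Ben-El-Mechaiekh and Kryszewski \cite{BK} and of Biasi and Monis \cite{BM} do so when the Euler characteristic is nonzero. Both approaches can fail on an annulus (Examples \ref{ex4.1} and \ref{ex4.2}).

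Unconstrained games in which stationarity implies optimality have been studied recently. Thoma, Shen and He \cite{TSH} proved connectedness results for them, and obtained equilibria for potential games and for zero-sum games with regular best replies. Chao and Etesami \cite{CE} analysed algorithms under a playerwise Polyak--\L ojasiewicz condition, assuming that an equilibrium exists. As for approximate equilibria, Georgiev \cite{Georgiev} treated convex games with one noncompact strategy set, and Zhang and Huang \cite{ZH} treated interval-valued games under assumptions on an associated bifunction.

We answer the question affirmatively. Our contributions are the following: (i) on compact strategy sets of arbitrary topology, sufficiency of the KKT conditions implies the existence of the corresponding exact or approximate equilibria (Theorem \ref{th4.2}), as a consequence of a principle that does not assume sufficiency (Theorem \ref{th4.1}); (ii) for weak $\varepsilon$-quasi Nash equilibria, one strategy set may be noncompact, and all may be if the widths obey a sharp growth bound (Theorem \ref{th4.2}); (iii) in the compact case, the equilibrium set carries all the cohomology of the strategy space, so that holes in the strategy sets force continua of equilibria (Theorem \ref{th4.3}); (iv) KKT points whose Morse index exceeds the dimension of the opponents' influence may be ignored (Theorem \ref{th5.1}). To our knowledge, (i), (iii) and (iv) are new even for smooth games with one real-valued loss per player.

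Section \ref{sec2} fixes the notation and the assumptions. Section \ref{sec3} constructs descent paths that depend continuously on the opponents' strategies. Section \ref{sec4} proves the existence theorems, Section \ref{sec5} treats low-dimensional interaction, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Let $\mathcal I$ be the set of compact intervals of $\mathbb R$, and let $\mathbb B^n$ be the closed Euclidean unit ball. An interval $A=[\underline a,\overline a]$ has center $A^c=(\underline a+\overline a)/2$ and width $A^w=(\overline a-\underline a)/2\geq0$. We write $A\preccurlyeq_{CW}B$ if $A^c\leq B^c$ and $A^w\leq B^w$, and $A\prec_{CW}B$ if both inequalities are strict. The symbol $\partial^0$ denotes Clarke's generalized gradient \cite{Clarke}. As in \cite{ZLH}, for an interval-valued function $F$ we put $\partial^0F:=\mathrm{co}(\partial^0F^c\cup\partial^0F^w)$.

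The game $G$ has players $i\in\Lambda:=\{1,\dots,l\}$, $l\geq2$. Player $i$ has the nonempty strategy set
$$S^i:=\{x\in\mathbb R^n:g^i_j(x)\leq0,\ \forall j\in J\},$$
where $J$ is finite, and the losses $F^i_k:\mathbb R^n\times S^{-i}\to\mathcal I$, $k\in K:=\{1,\dots,m\}$. Here $S^{-i}:=\prod_{i'\neq i}S^{i'}$. We put $\widehat S:=\prod_iS^i$ and $I^i(x):=\{j\in J:g^i_j(x)=0\}$. Generalized gradients are taken in the player's own variable. We always assume the following.
\begin{itemize}
\item[(A1)] The $g^i_j$ are locally Lipschitz, and the basic constraint qualification (for short, BCQ) holds: $0\notin\mathrm{co}\bigcup_{j\in I^i(x)}\partial^0g^i_j(x)$ for all $x\in S^i$.
\item[(A2)] The centers $F^{ic}_k$ and widths $F^{iw}_k$ are continuous, and are locally Lipschitz in the first variable for each value of the second.
\end{itemize}

Fix $\delta,\varepsilon\in\mathbb R^m_+$, either of which may be zero. The next definition covers both equilibrium notions of \cite{ZLH}.

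\begin{definition}\label{de2.1}
A point $x\in S^i$ is a \emph{weak $(\delta,\varepsilon)$-reply} to $q\in S^{-i}$ if no $y\in S^i$ satisfies
$$F^i_k(y,q)+[0,\delta_k+\varepsilon_k\|y-x\|]\prec_{CW}F^i_k(x,q),\quad\forall k\in K.$$
We denote by $E(\delta,\varepsilon)$ the set of $u\in\widehat S$ such that each $u_i$ is a weak $(\delta,\varepsilon)$-reply to $u_{-i}$.
\end{definition}

Thus $E(0,0)$, $E(\delta,0)$ and $E(0,\varepsilon)$ are the sets of weak Nash, weak $\delta$-Nash and weak $\varepsilon$-quasi Nash equilibria.

\begin{definition}\label{de2.2}
A point $x\in S^i$ is an \emph{$\varepsilon$-KKT point} against $q\in S^{-i}$ if there are $\lambda_k,\mu_j\geq0$ with $\sum_k\lambda_k=1$ and
\begin{equation}\label{kkt}
0\in\sum_{k\in K}\lambda_k\partial^0F^i_k(x,q)+\sum_{j\in I^i(x)}\mu_j\partial^0g^i_j(x)+\frac12\sum_{k\in K}\lambda_k\varepsilon_k\mathbb B^n.
\end{equation}
It is a \emph{limiting $\varepsilon$-KKT point} against $q$ if $(x,q)=\lim(x^\nu,q^\nu)$, where $x^\nu$ is an $\varepsilon$-KKT point against $q^\nu$. When $\varepsilon=0$ we speak of KKT points.
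\end{definition}

Our main hypothesis is that \eqref{kkt} is sufficient:
\begin{itemize}
\item[(S)] For all $i\in\Lambda$ and $q\in S^{-i}$, every $\varepsilon$-KKT point against $q$ is a weak $(\delta,\varepsilon)$-reply to $q$.
\end{itemize}

\begin{remark}\label{re2.1}
(i) Inclusion \eqref{kkt} is that of \cite[Theorem 5.2]{ZLH} with the radius halved, which makes (S) weaker. By \cite[Theorem 4.3]{ZLH}, (S) holds for $\varepsilon\neq0$ if each player's problem is generalized convex at its $\varepsilon$-KKT points. It also holds if the centers, widths and constraints are convex in the player's own variable. For smooth data and $\delta=\varepsilon=0$, it is the property that characterizes KT-invex and KT-pseudoinvex problems \cite{Martin,OBR}.

(ii) Games with real-valued losses $f^i\geq0$ are included by taking $m=1$ and $F^i=[0,2f^i]$, so that $F^{ic}=F^{iw}=f^i$. Then $x$ is a weak $(\delta,\varepsilon)$-reply iff $f^i(x,q)\leq f^i(y,q)+\frac12(\delta+\varepsilon\|y-x\|)$ for all $y\in S^i$. When $\delta=\varepsilon=0$, a loss of arbitrary sign can first be replaced by its exponential.
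\end{remark}

For $x,y\in S^i$ and $q\in S^{-i}$, define
\begin{align*}
\rho^i_q(x,y)&:=\max_{k\in K,\,*\in\{c,w\}}\Big\{F^{i*}_k(y,q)-F^{i*}_k(x,q)+\frac{\varepsilon_k}2\|y-x\|\Big\},\\
\gamma^i_q(x)&:=\sup_{y\in S^i}\ \min_{k\in K,\,*\in\{c,w\}}\Big\{F^{i*}_k(x,q)-F^{i*}_k(y,q)-\frac{\delta_k+\varepsilon_k\|y-x\|}2\Big\}.
\end{align*}
Then $\rho^i_q(x,y)\leq0$ iff $F^i_k(y,q)+[0,\varepsilon_k\|y-x\|]\preccurlyeq_{CW}F^i_k(x,q)$ for all $k$, and $\gamma^i_q(x)\leq0$ iff $x$ is a weak $(\delta,\varepsilon)$-reply to $q$. The function $\rho^i$ is continuous. The function $\gamma^i$ is lower semicontinuous in $(x,q)$, being a supremum of continuous functions, and so $E(\delta,\varepsilon)$ is closed. The triangle inequality for the norm gives
\begin{equation}\label{tri}
\rho^i_q(x,z)\leq\rho^i_q(x,y)+\rho^i_q(y,z),\qquad\gamma^i_q(y)\leq\gamma^i_q(x)+\rho^i_q(x,y).
\end{equation}
As in \cite{ZLH}, nonnegativity of the widths replaces any lower bound on the losses:
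\begin{equation}\label{low}
\rho^i_q(x,y)\geq\frac{\varepsilon_k}2\|y-x\|-F^{iw}_k(x,q),\quad\forall k\in K.
\end{equation}
Our last standing assumption is the following.
\begin{itemize}
\item[(A3)] For each $i$ and each compact $C\subset S^i\times S^{-i}$, the set of $y\in S^i$ with $\rho^i_q(x,y)\leq1$ for some $(x,q)\in C$ is bounded.
\end{itemize}
It holds automatically if the strategy sets are compact and, by \eqref{low}, whenever $\varepsilon\neq0$.

We recall some topological facts. A Euclidean neighbourhood retract (for short, ENR) is a retract of an open subset of some $\mathbb R^N$. A compact metric space $Q$ has $\dim Q\leq d$ if it has finite open covers by arbitrarily small sets such that each point lies in at most $d+1$ of them.

\begin{lemma}\label{le2.1}
\begin{itemize}
\item[(i)] (\cite[IV.8]{Dold}) A closed, locally contractible subset of $\mathbb R^N$ is an ENR.
\item[(ii)] (\cite[VII.5]{Dold}) Let $\Omega$ be an open subset of an ENR $X$. Let $T_t:\Omega\to X$, $t\in[0,1]$, be a homotopy such that the union of the fixed point sets of the $T_t$ is compact. If $T_0$ is constant with value in $\Omega$, then $T_1$ has fixed point index $1$, and hence has a fixed point.
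\item[(iii)] (\cite[Theorem VI.1]{HW}) If $Q$ is a compact metric space with $\dim Q\leq d$, then every continuous map $Q\to\mathbb R^{d+1}$ is a uniform limit of continuous maps without zeros.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le2.2}
Each $S^i$ is an ENR, and hence so is $\widehat S$.
\end{lemma}
\begin{proof}
Let $x_0\in S^i$. By BCQ, separation and the upper semicontinuity of $\partial^0$, there are a unit vector $v$ and $c,r,M>0$ with the following properties on $x_0+r\mathbb B^n$. For $j\in I^i(x_0)$, the function $g^i_j$ is $M$-Lipschitz and its generalized gradients $\zeta$ satisfy $\langle\zeta,v\rangle\leq-c$. The other constraints are negative.

Let $0<s<r/2$ and $s':=\min\{s,cs/M\}$. By Lebourg's mean value theorem \cite{Clarke}, the translations $x\mapsto x+tv$, $0\leq t\leq s$, move $S^i\cap(x_0+s'\mathbb B^n)$ within $S^i$ into the ball $x_0+sv+s'\mathbb B^n$. This ball lies in $S^i$, because $g^i_j(x_0+sv)\leq-cs$ for $j\in I^i(x_0)$. Thus a neighbourhood of $x_0$ contracts within $S^i\cap(x_0+2s\mathbb B^n)$, and Lemma \ref{le2.1}(i) applies.
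\end{proof}

Finally, we need the index of a KKT point, which for several objectives goes back to Smale \cite{Smale}.

\begin{definition}\label{de2.3}
Let $\varepsilon=0$ and let $x$ be a KKT point against $q$. List the functions $F^{ic}_k(\cdot,q)$, $F^{iw}_k(\cdot,q)$, $k\in K$, and $g^i_j$, $j\in I^i(x)$, as $h_0,\dots,h_\nu$, keeping only one of any functions that differ by a constant near $x$. Call $x$ \emph{regular} if the $h_s$ are $C^2$ near $x$ and their gradients at $x$ are affinely independent. There is then a unique convex combination $\mathcal L$ of the $h_s$ with $\nabla\mathcal L(x)=0$. The \emph{index} of $x$ is the number of negative eigenvalues of the form $\nabla^2\mathcal L(x)$ restricted to
$$\{v\in\mathbb R^n:\langle\nabla h_s(x),v\rangle=0,\ s=0,\dots,\nu\}.$$
We assign index $0$ to nonregular KKT points, and to all $\varepsilon$-KKT points when $\varepsilon\neq0$.
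\end{definition}

For one real-valued $C^2$ loss and $C^2$ active constraints with linearly independent gradients, this is the usual Morse index of the Lagrangian.

\section{Deformation lemmas}\label{sec3}

In this section we consider one player and omit the superscript $i$. The second argument of her losses ranges over a compact metric space $Q$ with $\dim Q\leq d<\infty$, and (A1)--(A3) are assumed with $Q$ in place of $S^{-i}$. Let $Z_d(q)$ be the set of $\varepsilon$-KKT points against $q$ of index at most $d$.

Descent deformations built from local ones are standard in nonsmooth critical point theory \cite{Chang,CDM}. The idea that a $d$-dimensional family can be pushed past critical points of index greater than $d$ is familiar from minimax theory \cite{LS}. We need versions that control all objectives at once and allow the losses to vary with $q$.

In the first two lemmas the losses are frozen at one $\overline q\in Q$. We omit $\overline q$ and write $\rho$ and $Z_d$.

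\begin{lemma}\label{le3.1}
Let $x_0\in S\setminus Z_d$. There are $r,c,C>0$ such that the function $\beta(x):=\max\{0,r-\|x-x_0\|\}$ has the following property. For every continuous $\sigma:Q\to S$ and every $\tau>0$, there is a homotopy $\sigma_t:Q\to S$, $t\in[0,1]$, with $\sigma_0=\sigma$ and, pointwise on $Q$,
\begin{equation}\label{move}
\rho(\sigma,\sigma_t)\leq\tau-ct^2\beta(\sigma)^2,\qquad\|\sigma_t-\sigma\|\leq C\beta(\sigma).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Case 1: $x_0$ is not an $\varepsilon$-KKT point.} Let $\Gamma$ be the convex hull of the compact convex sets $\partial^0F_k(x_0)+\frac{\varepsilon_k}2\mathbb B^n$, $k\in K$, and $\partial^0g_j(x_0)$, $j\in I(x_0)$. If $0$ were a convex combination of points of these sets, the objectives would carry positive total weight by BCQ, and rescaling would give \eqref{kkt}. Hence $0\notin\Gamma$, and there are a unit vector $v$ and $c>0$ with $\langle\cdot,v\rangle\leq-2c$ on $\Gamma$.

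By upper semicontinuity there is $r\in(0,1]$ such that, for $x\in x_0+r\mathbb B^n$,
$$\langle\xi,v\rangle\leq-c-\frac{\varepsilon_k}2\quad(\xi\in\partial^0F_k(x),\ k\in K),\qquad\langle\zeta,v\rangle\leq-c\quad(\zeta\in\partial^0g_j(x),\ j\in I(x_0)),$$
and $g_j(x)<0$ for $j\notin I(x_0)$. Put $\sigma_t:=\sigma+t\beta(\sigma)v$. Where $\beta(\sigma)>0$, the segment from $\sigma$ to $\sigma_t$ lies in $x_0+r\mathbb B^n$. The mean value theorem gives $\sigma_t\in S$ and $\rho(\sigma,\sigma_t)\leq-ct\beta(\sigma)$. Since $t\beta\leq1$, \eqref{move} holds with $C=1$.

\emph{Case 2: $\varepsilon=0$ and $x_0$ is a regular KKT point of index at least $d+1$.} By affine independence, there is a $C^2$ chart $\varphi$ near $x_0$, with $\varphi(x_0)=0$, whose first $\nu$ coordinates are $h_s-h_0$, $1\leq s\leq\nu$, up to constants. Put $\psi:=\varphi^{-1}$, $\widetilde h:=h_0\circ\psi$ and $W:=\{0\}\times\mathbb R^{n-\nu}$. A translation by a vector of $W$ changes all the $h_s\circ\psi$ by the same amount.

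The space $D\psi(0)W$ consists of the $v$ for which the numbers $\langle\nabla h_s(x_0),v\rangle$ coincide. Since $\nabla\mathcal L(x_0)=0$, their common value is $0$, so this is the subspace in Definition \ref{de2.3}. Moreover, $\widetilde h-\mathcal L\circ\psi$ is constant on $W$ near $0$. Using $\nabla\mathcal L(x_0)=0$ again, we see that the restriction of $\nabla^2\widetilde h(0)$ to $W$ is the pullback of $\nabla^2\mathcal L(x_0)$. Hence there are a subspace $V\subset W$ of dimension $d+1$, a closed ball $B$ about $0$ and $c>0$ with
$$\nabla^2\widetilde h(y)(v,v)\leq-2c\|v\|^2,\quad\forall y\in B,\ v\in V.$$
After shrinking $B$, BCQ provides $e\in\mathbb R^n$ with $\langle\nabla(g_j\circ\psi),e\rangle\leq-1$ on $B$ for $j\in I(x_0)$, and the other $g_j\circ\psi$ are negative on $B$. Let $M$ be a Lipschitz constant on $B$ for $\psi$ and all the $h_s\circ\psi$. Choose $r>0$ such that $\varphi(x)+2r\mathbb B^n\subset B$ whenever $\|x-x_0\|\leq r$.

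Given $\sigma$ and $\tau$, take $\tau'>0$ with $\tau'\|e\|\leq1$ and $r\tau'(1+M\|e\|)\leq\tau$. On the compact set $Q':=\{\|\sigma-x_0\|\leq r\}$, put $y:=\varphi\circ\sigma$, and let $\xi$ be the orthogonal projection of $\nabla\widetilde h(y)$ onto $V$. By Lemma \ref{le2.1}(iii), there is a continuous $\xi':Q'\to V\setminus\{0\}$ with $\|\xi'-\xi\|\leq\tau'$. Then $v:=-\xi'/\|\xi'\|$ satisfies $\langle\nabla\widetilde h(y),v\rangle\leq\tau'$. With $b:=t\beta(\sigma)$, define
$$\sigma_t:=\psi(y+bv+b\tau'e)\ \text{ on }Q',\qquad\sigma_t:=\sigma\ \text{ elsewhere}.$$
This is continuous because $b=0$ on the boundary of $Q'$.

The step from $y$ to $y+bv$ increases each $h_s\circ\psi$ by at most $b\tau'-cb^2$. The further step $b\tau'e$ lowers each $g_j\circ\psi$, $j\in I(x_0)$, by at least $b\tau'$, and increases each center and width by at most $Mb\tau'\|e\|$. Thus $\sigma_t\in S$, and \eqref{move} holds with $C=2M$.
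\end{proof}

\begin{remark}
Case 1 also shows that every weak $(0,\varepsilon)$-reply satisfies \eqref{kkt}. So the halved radius still gives a necessary condition.
\end{remark}

\begin{lemma}\label{le3.2}
Let $\sigma:Q\to S$ be continuous and $0<\eta\leq1$. There is a homotopy $\sigma_t:Q\to S$ with $\sigma_0=\sigma$ such that, for each $p\in Q$,
\begin{itemize}
\item[(a)] $\rho(\sigma(p),\sigma_t(p))\leq\eta$ for all $t\in[0,1]$;
\item[(b)] some $z\in Z_d$ satisfies $\rho(\sigma(p),z)\leq\eta$ and $\rho(z,\sigma_1(p))\leq\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
By (A3), some compact $L\subset S$ contains every $y$ with $\rho(\sigma(p),y)\leq1$ for some $p$. The set
$$U:=\{x\in S:\rho(x,z)<\eta/2\text{ and }\rho(z,x)<\eta/2\text{ for some }z\in Z_d\}$$
is open in $S$ and contains $Z_d$. If $L\subset U$, take the constant homotopy. Otherwise apply Lemma \ref{le3.1} at the points of $L\setminus U$. By compactness we obtain functions $\beta_1,\dots,\beta_N$, common constants $c,C$, and $b>0$ with $\max_s\beta_s\geq b$ on $L\setminus U$. Put $\kappa:=b/(1+NC)$, choose an integer $R$ with
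$$Rc\kappa^2>1+\max_{p\in Q}F^w_1(\sigma(p)),$$
and let $\tau:=\eta/(2RN)$.

A \emph{round} consists of the $N$ homotopies of Lemma \ref{le3.1} with this $\tau$, each applied to the map at which the preceding one ends. Let $\sigma_t$ be the concatenation of $R$ rounds, and follow the path of a fixed $p$. By \eqref{tri} and \eqref{move},
\begin{equation}\label{later}
\rho(x,x')\leq RN\tau=\eta/2
\end{equation}
whenever $x$ is the position at the start of a round and $x'$ is a later position. This proves (a) and shows that the path stays in $L$.

Suppose that a round starts at $x\notin U$, and let $x^s$ be the position just before its $s$th move. Then $\beta_s(x^s)\geq\kappa$ for some $s$. Indeed, otherwise $\|x^s-x\|\leq NC\kappa$ for all $s$. Since $\beta_s$ is $1$-Lipschitz, this would give $\beta_s(x)<\kappa+NC\kappa=b$ for all $s$, which is false.

Consequently, if all rounds started outside $U$, we would have
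$$\rho(\sigma(p),\sigma_1(p))\leq\eta/2-Rc\kappa^2<-F^w_1(\sigma(p)),$$
contrary to \eqref{low}. Hence some round starts in $U$, and (b) follows from \eqref{later}, \eqref{tri} and the definition of $U$.
\end{proof}

We now let the losses vary with the parameter. Only their continuity in $q$ is used.

\begin{proposition}\label{p3.1}
Let $a:Q\to S$ be continuous and $0<\eta\leq1$. There is a homotopy $H_t:Q\to S$ with $H_0=a$ such that, for each $q\in Q$,
\begin{itemize}
\item[(a)] $\rho_q(a(q),H_t(q))\leq\eta$ for all $t\in[0,1]$;
\item[(b)] there are $q'\in Q$ with $\mathrm{dist}(q,q')\leq\eta$ and $z\in Z_d(q')$ such that $\rho_q(a(q),z)\leq\eta$ and $\rho_q(z,H_1(q))\leq\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
By (A3), choose a compact $L\subset S$ containing every $y$ with $\rho_q(a(q),y)\leq1$ for some $q$. Then choose a compact $L'\subset S$ containing every $y$ with $\rho_q(x,y)\leq1$ for some $(x,q)\in L\times Q$. In particular $L\subset L'$. Put $\eta':=\eta/(2d+2)$. By uniform continuity there is $\omega\in(0,\eta]$ such that
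\begin{equation}\label{unif}
|\rho_q-\rho_{q'}|\leq\eta'\ \text{ on }L'\times L'\quad\text{whenever }\mathrm{dist}(q,q')\leq\omega.
\end{equation}
Cover $Q$ by nonempty open sets $V_1,\dots,V_N$ of diameter at most $\omega$, each point lying in at most $d+1$ of them, and pick $q_s\in V_s$. Dividing a subordinate partition of unity by its pointwise maximum, we get continuous $\chi_s:Q\to[0,1]$ with $\chi_s=0$ outside $V_s$ and $\max_s\chi_s\equiv1$.

Put $a_0:=a$. Given $a_{s-1}$, let $\sigma^s_t$ be the homotopy of Lemma \ref{le3.2} for $\overline q=q_s$, the map $a_{s-1}$ and the tolerance $\eta'$. The $s$th \emph{stage} is the homotopy $(q,t)\mapsto\sigma^s_{t\chi_s(q)}(q)$, and $a_s$ is the map at which it ends. Let $H$ be the concatenation of the $N$ stages.

Fix $q$. Its path is stationary in stage $s$ unless $q\in V_s$, which happens for at most $d+1$ stages. If $q\in V_s$ and $a_{s-1}(q)\in L$, then each point $y$ visited in that stage satisfies $\rho_{q_s}(a_{s-1}(q),y)\leq\eta'$. Hence $y\in L'$, and \eqref{unif} gives $\rho_q(a_{s-1}(q),y)\leq2\eta'$. By induction on $s$ and \eqref{tri}, the whole path satisfies $\rho_q(a(q),\cdot)\leq2(d+1)\eta'=\eta$ and stays in $L$. This proves (a).

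For (b), take $s$ with $\chi_s(q)=1$ and put $q':=q_s$. Lemma \ref{le3.2}(b) gives $z\in Z_d(q')$ with $\rho_{q'}(a_{s-1}(q),z)\leq\eta'$ and $\rho_{q'}(z,a_s(q))\leq\eta'$. Then $z\in L'$, so both bounds hold for $\rho_q$ with $2\eta'$ in place of $\eta'$. The other stages add at most $2d\eta'$.
\end{proof}

\section{Existence theorems}\label{sec4}

The usual fixed point map lets each player improve her current strategy. That map is homotopic to the identity, so its Lefschetz number is the Euler characteristic of $\widehat S$, which may vanish. We instead let each player descend from a \emph{fixed} strategy $a_i$ against the current strategies of her opponents. The resulting map is homotopic to a constant, and has fixed point index $1$ on every ENR.

For $a\in\widehat S$, put
$$D(a):=\{u\in\widehat S:\rho^i_{u_{-i}}(a_i,u_i)\leq0,\ \forall i\in\Lambda\}.$$
Our first theorem does not assume (S).

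\begin{theorem}\label{th4.1}
Let $a\in\widehat S$, and suppose that $D(a)$ is bounded. Then there is $\overline u\in D(a)$ such that each player $i$ has a limiting $\varepsilon$-KKT point $z_i$ against $\overline u_{-i}$ with
\begin{equation}\label{sand}
\rho^i_{\overline u_{-i}}(a_i,z_i)\leq0\quad\text{and}\quad\rho^i_{\overline u_{-i}}(z_i,\overline u_i)\leq0.
\end{equation}
In particular, $F^i_k(\overline u)\preccurlyeq_{CW}F^i_k(z_i,\overline u_{-i})\preccurlyeq_{CW}F^i_k(a_i,\overline u_{-i})$ for all $i$ and $k$.
\end{theorem}
\begin{proof}
Let $\Omega$ be a bounded, relatively open subset of $\widehat S$ containing $D(a)$. Note that $a\in D(a)$. For $0<\eta\leq1$, apply Proposition \ref{p3.1} to player $i$, with $Q$ the projection of $\mathrm{cl}\,\Omega$ to $S^{-i}$, with $d=nl$, and with the constant map $a_i$. Denote the resulting homotopy by $H^i_t$, and define
$$T_t:\mathrm{cl}\,\Omega\to\widehat S,\qquad T_t(u):=\big(H^1_t(u_{-1}),\dots,H^l_t(u_{-l})\big).$$
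Then $T_0\equiv a$. By Proposition \ref{p3.1}(a), every fixed point of every $T_t$ satisfies $\max_i\rho^i_{u_{-i}}(a_i,u_i)\leq\eta$. The left side is continuous, and it is positive on the compact set $\mathrm{cl}\,\Omega\setminus\Omega$. Hence, for small $\eta$, these fixed points form a compact subset of $\Omega$. By Lemmas \ref{le2.2} and \ref{le2.1}(ii), $T_1$ has a fixed point $u^\eta\in\Omega$.

By Proposition \ref{p3.1}(b), player $i$ has an $\varepsilon$-KKT point $z^\eta_i$, against a profile within $\eta$ of $u^\eta_{-i}$, such that
$$\rho^i_{u^\eta_{-i}}(a_i,z^\eta_i)\leq\eta,\qquad\rho^i_{u^\eta_{-i}}(z^\eta_i,u^\eta_i)\leq\eta.$$
The points $z^\eta_i$ are bounded by (A3). Along a suitable sequence $\eta\to0$, we have $u^\eta\to\overline u$ and $z^\eta_i\to z_i$ for all $i$. Continuity gives \eqref{sand}, and \eqref{tri} gives $\overline u\in D(a)$.
\end{proof}

We can now answer the question of Section \ref{sec1}.

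\begin{theorem}\label{th4.2}
Assume (S), and let $a\in\widehat S$. If $D(a)$ is bounded, then $E(\delta,\varepsilon)\cap D(a)\neq\emptyset$. In particular, $E(\delta,\varepsilon)\neq\emptyset$ in each of the following cases, in all of which (A3) is automatic:
\begin{itemize}
\item[(i)] all strategy sets are compact;
\item[(ii)] $\varepsilon\neq0$, and all strategy sets but one are compact;
\item[(iii)] there are $b\geq0$ and $0\leq\theta<1$ such that each player $i$ has an objective $k$ with $\varepsilon_k>0$ and
$$F^{iw}_k(a_i,u_{-i})\leq\frac{\varepsilon_k}2\Big(b+\theta\max_{i'\neq i}\|u_{i'}-a_{i'}\|\Big),\quad\forall u_{-i}\in S^{-i}.$$
\end{itemize}
\end{theorem}
\begin{proof}
Take $\overline u$ and $z_i$ from Theorem \ref{th4.1}. By (S) and the lower semicontinuity of $\gamma^i$, we have $\gamma^i_{\overline u_{-i}}(z_i)\leq0$. Then \eqref{tri} and \eqref{sand} give $\gamma^i_{\overline u_{-i}}(\overline u_i)\leq0$ for all $i$, that is, $\overline u\in E(\delta,\varepsilon)$.

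The set $D(a)$ is clearly bounded in case (i), and it is bounded by (A3) in case (ii). In case (iii), \eqref{low} shows that each $u\in D(a)$ satisfies $\|u_i-a_i\|\leq b+\theta\max_{i'}\|u_{i'}-a_{i'}\|$ for all $i$. Hence $\max_i\|u_i-a_i\|\leq b/(1-\theta)$.
\end{proof}

\begin{remark}
(i) On compact strategy sets, (S) always holds for large $\delta$. Theorem \ref{th4.2} therefore gives a bound for every such game: at some profile, no player's regret exceeds the largest regret that any player has at a KKT point.

(ii) Case (iii) covers all games satisfying (S) with bounded widths and $\varepsilon\neq0$. It requires no compactness, no coercivity and no lower bound on the centers. Case (ii) is a finite-dimensional, nonconvex counterpart of the result of \cite{Georgiev}.
\end{remark}

Next we show that the topology of $\widehat S$ bounds the equilibrium set from below. Let $H^*$ and $\check H^*$ denote singular and \v Cech cohomology over a fixed field. The proof is in the spirit of Dold's fixed point transfer \cite{Dold2}.

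\begin{theorem}\label{th4.3}
Assume (S), let all $S^i$ be compact, and put $E:=E(\delta,\varepsilon)$. Then the restriction map $H^*(\widehat S)\to\check H^*(E)$ is injective. In particular, $E$ meets every component of $\widehat S$, and
$$\dim E\geq\sum_{i\in\Lambda}\max\{s:H^s(S^i)\neq0\}.$$
\end{theorem}
\begin{proof}
Write $X:=\widehat S\subset\mathbb R^N$ with $N=nl$. Since $E$ is a compact subset of an ENR, $\check H^*(E)$ is the direct limit of $H^*(U)$ over the open neighbourhoods $U$ of $E$ in $X$ \cite[VIII.6]{Dold}. So we fix such a $U$ and a class $\alpha\in H^*(X)$ with $\alpha|_U=0$, and prove that $\alpha=0$.

Apply Proposition \ref{p3.1} to player $i$ with $Q=S^i\times S^{-i}$, the losses depending on the second coordinate and the starting map being the first projection. Put
$$T_t(a,u):=\big(H^i_t(a_i,u_{-i})\big)_{i\in\Lambda},\quad a,u\in X,$$
so that $T_0(a,u)=a$. For small $\eta$, every solution $(a,u)$ of $u=T_1(a,u)$ has $u\in U$. Otherwise there would be solutions $(a^\eta,u^\eta)$ converging, along a sequence $\eta\to0$, to some $(a,\overline u)$ with $\overline u\notin U$. The limit arguments of Theorems \ref{th4.1} and \ref{th4.2} would then give $\overline u\in E$, which is absurd. Fix such a small $\eta$.

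Let $\varrho:O\to X$ be a retraction of an open set $O\subset\mathbb R^N$. On $X\times O$ define
$$\Psi_t(a,x):=T_t(a,\varrho(x))\in X,\qquad\Phi_t(a,x):=x-\Psi_t(a,x)\in\mathbb R^N.$$
Then $\Phi_t(a,x)\neq0$ for $x\notin X$. If $\omega$ generates $H^N(\mathbb R^N,\mathbb R^N\setminus\{0\})$, the class
$$\xi:=\Psi_t^*\alpha\smile\Phi_t^*\omega\in H^*\big(X\times O,\,X\times(O\setminus X)\big)$$
does not depend on $t$.

Take $t=1$. The open sets $W_1:=\Psi_1^{-1}(U)$ and $W_2:=\{\Phi_1\neq0\}$ cover $X\times O$, because $\Phi_1(a,x)=0$ implies $x=T_1(a,x)\in U$. The class $\Psi_1^*\alpha$ lifts to $H^*(X\times O,W_1)$, and $\Phi_1^*\omega$ lifts to $H^*(X\times O,W_2)$. The product of the lifts lies in $H^*(X\times O,W_1\cup W_2)=0$. Hence $\xi=0$.

Take $t=0$. The maps $\Psi_0(a,x)=a$ and $\Phi_0(a,x)=x-a$ are defined on all of $X\times\mathbb R^N$. By excision, $\Psi_0^*\alpha\smile\Phi_0^*\omega$ vanishes on the pair $X\times(\mathbb R^N,\mathbb R^N\setminus X)$. It therefore vanishes on $X\times(\mathbb R^N,\mathbb R^N\setminus B)$, where $B\supset X$ is a closed ball about $0$. On the latter pair, the maps $(a,x)\mapsto x-sa$, $s\in[0,1]$, join $\Phi_0$ to the second projection. So the vanishing class is the cross product of $\alpha$ with a generator of $H^N(\mathbb R^N,\mathbb R^N\setminus B)$, and the K\"unneth formula gives $\alpha=0$.

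Injectivity in degree $0$ shows that $E$ meets every component. The dimension bound follows from the K\"unneth formula for $\widehat S$, since \v Cech cohomology vanishes in degrees above the dimension.
\end{proof}

In the examples $m=1$, and real-valued losses $f^i$ are understood as in Remark \ref{re2.1}(ii). The losses are given near $S^i$ and extended to $\mathbb R^n$ by a cutoff. A set $\{r_1\leq\|x\|\leq r_2\}$ is described by the constraints $r_1-\|x\|$ and $\|x\|-r_2$.

\begin{example}\label{ex4.1}
Let $S^i=\{x\in\mathbb R^2:1\leq\|x\|\leq3\}$ and $\delta=\varepsilon=0$. Let $\psi^i(x,q)$ be any continuous function that is $C^1$ in $x$, has $\nabla_x\psi^i\neq0$ on $S^i$, and equals $\|x\|$ near the two boundary circles. Given continuous $b^i_1,b^i_2:S^{-i}\to(1,3)$, put
$$F^{ic}:=(\psi^i-b^i_1)^2,\qquad F^{iw}:=|\psi^i-b^i_2|.$$
The KKT points are the points at which $\psi^i$ lies between $b^i_1$ and $b^i_2$. From such a point no move brings $\psi^i$ strictly closer to both numbers, so (S) holds.

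Every set of weak best replies separates the two boundary circles and is therefore not acyclic. Also, $\widehat S$ has Euler characteristic $0$. Thus the topological hypotheses of \cite{BK,BM,Debreu,Tesfatsion} all fail. Theorem \ref{th4.3} gives $\dim E(0,0)\geq l$, and equality holds for $\psi^i=\|x\|$ and $b^i_1=b^i_2=2$.
\end{example}

The next three examples show that the hypotheses of Theorem \ref{th4.2} are sharp. Each has two players.

\begin{example}\label{ex4.2}
\emph{The factor $\frac12$ in \eqref{kkt} cannot be lowered.} Let $\varepsilon=2$ and $0<\theta<1$. We construct a game in which all $\theta\varepsilon$-KKT points are weak $(0,\varepsilon)$-replies, but $E(0,\varepsilon)=\emptyset$.

Choose $\theta<\theta_1<1<\theta_2$ with $\kappa:=(\theta_1+3\theta_2)/4<1$. Let $h=\pi/N$, with the integer $N$ so large that $\kappa s\leq2\sin(s/2)$ on $[0,h]$. Let $\phi$ be the even, $2h$-periodic, piecewise linear function with $\phi(0)=0$, slope $\theta_1$ on $[0,h/4]$ and slope $\theta_2$ on $[h/4,h]$. Then $0\leq\phi(s)\leq\kappa\min\{|s|,h\}$. On $S^1=S^2=\{x\in\mathbb R^2:\frac12\leq\|x\|\leq2\}$, put
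$$f^i(u):=3\,\big|\|u_i\|-1\big|+h-\phi(t_i),\qquad t_1:=\arg u_1-\arg u_2,\quad t_2:=t_1-\tfrac{2h}3.$$
The radial and tangential components of \eqref{kkt} show that a $\theta\varepsilon$-KKT point $x$ of player $i$ has $\|x\|=1$ and $t_i\in h\mathbb Z$. Odd multiples of $h$ give global minimizers. At an even multiple, a deviation to a point $y$ at angular distance $s\in[0,\pi]$ gains at most
$$\kappa\min\{s,h\}-3\,\big|\|y\|-1\big|\leq\big\|x-y/\|y\|\big\|-\big|\|y\|-1\big|\leq\|x-y\|.$$
So all these points are weak $(0,\varepsilon)$-replies.

On the other hand, at a weak $(0,\varepsilon)$-reply the loss cannot decrease at a rate greater than $1$. Hence $\|u_i\|=1$ and $t_i\in[-\frac h4,\frac h4]\cup\{h\}$ modulo $2h$. This set is disjoint from its translate by $\frac{2h}3$, so $E(0,\varepsilon)=\emptyset$.

The same game satisfies (S) for $(\delta,\varepsilon)=(2h,0)$, although no profile consists of KKT points of both players. Thus Theorem \ref{th4.2} cannot be proved by solving the joint KKT system.
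\end{example}

\begin{example}\label{ex4.3}
\emph{Neither two noncompact sets in (ii) nor $\theta=1$ in (iii) can be allowed.} Let $S^1=S^2=\mathbb R$, $\delta=0$, $\varepsilon=2$ and
$$f^i(x,q):=(|q|+2)\max\Big\{0,\,1-\frac x{|q|+1}\Big\}.$$
The losses are convex in $x$, so (S) holds, and $F^{iw}(0,q)=2+|q|$. For $x<|q|+1$ the slope is less than $-1$. An equilibrium would thus satisfy $u_1\geq|u_2|+1$ and $u_2\geq|u_1|+1$, which is impossible.
\end{example}

\begin{example}\label{ex4.4}
\emph{BCQ cannot be dropped.} Let $S^i=\{x\in\mathbb R:(x^2-1)^2\leq0\}$, $f^1=(u_1-u_2)^2$ and $f^2=(u_1+u_2)^2$. Every KKT point has loss $0$ and so is a best reply. The game is matching pennies and has no pure equilibrium.
\end{example}

\section{An application to games with low-dimensional interaction}\label{sec5}

In many games a player is affected by her opponents only through a few quantities, such as a price or a total output. Then (S) can be weakened, and nonoptimal KKT points are allowed if their index is large enough.

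\begin{theorem}\label{th5.1}
Let all $S^i$ be compact and let $\varepsilon=0$. For each $i$, let $\pi_i$ be a continuous map of $S^{-i}$ onto a metric space $Q_i$ with $\dim Q_i\leq d_i<\infty$. Suppose that
\begin{itemize}
\item[(i)] the losses $F^i_k(x,u_{-i})$ depend on $u_{-i}$ only through $\pi_i(u_{-i})$;
\item[(ii)] against every $u_{-i}$, each KKT point of player $i$ of index at most $d_i$ is a weak $(\delta,0)$-reply.
\end{itemize}
Then $D(a)$ contains a weak $\delta$-Nash equilibrium for every $a\in\widehat S$.
\end{theorem}
\begin{proof}
The space $Q_i$ is compact, and $\mathrm{id}\times\pi_i:\mathbb R^n\times S^{-i}\to\mathbb R^n\times Q_i$ is a proper surjection, hence a quotient map. So the losses induce functions on $\mathbb R^n\times Q_i$ that satisfy (A2), and we may regard $\rho^i_q$ and $\gamma^i_q$ as defined for $q\in Q_i$.

Apply Proposition \ref{p3.1} with $Q=Q_i$, $d=d_i$ and the constant map $a_i$, and put
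$$T_t(u):=\big(H^i_t(\pi_i(u_{-i}))\big)_{i\in\Lambda}.$$
By Lemma \ref{le2.1}(ii) with $\Omega=\widehat S$, the map $T_1$ has a fixed point $u^\eta$. Proposition \ref{p3.1}(b) provides $q^\eta_i$ within $\eta$ of $\pi_i(u^\eta_{-i})$ and $z^\eta_i\in Z_{d_i}(q^\eta_i)$. By (ii), $\gamma^i_{q^\eta_i}(z^\eta_i)\leq0$.

Let $\eta\to0$ along a sequence for which $u^\eta\to\overline u$ and $z^\eta_i\to z_i$, and put $\overline q_i:=\pi_i(\overline u_{-i})$. Lower semicontinuity of $\gamma^i$ and continuity of $\rho^i$ give
$$\gamma^i_{\overline q_i}(z_i)\leq0,\qquad\rho^i_{\overline q_i}(a_i,z_i)\leq0,\qquad\rho^i_{\overline q_i}(z_i,\overline u_i)\leq0.$$
By \eqref{tri}, $\overline u\in E(\delta,0)\cap D(a)$.
\end{proof}

For instance, if each player sees only one real-valued aggregate of her opponents' strategies, it is enough to examine KKT points of index $0$ and $1$, whatever $n$ and $l$ are. The bound $d_i$ cannot be lowered.

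\begin{example}\label{ex5.1}
Let $d\geq1$, $S^1=S^2=\{x\in\mathbb R^{d+1}:\frac12\leq\|x\|\leq2\}$ and
$$f^i(u):=(\|u_i\|-1)^2+1+(-1)^i\frac{\langle u_1,u_2\rangle}{\|u_1\|\|u_2\|},\quad i=1,2.$$
Here $\pi_i(u_{-i})=u_{-i}/\|u_{-i}\|$ ranges over the $d$-sphere. Player $i$ has exactly two KKT points, $\pm\pi_i(u_{-i})$. One is her unique best reply, and the other is regular of index $d$. Thus every KKT point of index at most $d-1$ is a best reply. An equilibrium would consist of unit vectors with $u_1=u_2$ and $u_2=-u_1$, so none exists.
\end{example}

\section{Conclusions}\label{sec6}

For the game of \cite{ZLH} with continuous losses and compact strategy sets satisfying BCQ, sufficiency of the KKT conditions guarantees an equilibrium. The topology of the strategy sets never obstructs existence, and it bounds the dimension of the equilibrium set from below. For weak $\varepsilon$-quasi Nash equilibria, a bound on the growth of the widths can replace compactness. The KKT radius, the growth rate and the index bound in these results are all optimal.

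We leave three questions open: (i) whether the limiting KKT points in Theorem \ref{th4.1} can be replaced by KKT points when the losses are merely continuous in the opponents' strategies; (ii) whether some notion of index for nonregular KKT points strengthens Theorem \ref{th5.1}; (iii) which compact subsets of $\widehat S$ satisfying the conclusion of Theorem \ref{th4.3} occur as equilibrium sets under (S).

\begin{thebibliography}{99}
\bibitem{BK} H. Ben-El-Mechaiekh, W. Kryszewski, Equilibria of set-valued maps on nonconvex domains, Trans. Amer. Math. Soc. 349 (1997) 4159--4179.
\bibitem{BM} C. Biasi, T.F.M. Monis, Weak local Nash equilibrium, part II, Zb. Pr. Inst. Mat. NAN Ukr. (2013) 209--223.
\bibitem{Chang} K.C. Chang, Variational methods for non-differentiable functionals and their applications to partial differential equations, J. Math. Anal. Appl. 80 (1981) 102--129.
\bibitem{CE} Y. Chao, J. Etesami, Global convergence to Nash equilibrium in nonconvex general-sum games under the $n$-sided PL condition, arXiv:2602.11835.
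\bibitem{Clarke} F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
\bibitem{CDM} J.N. Corvellec, M. Degiovanni, M. Marzocchi, Deformation properties for continuous functionals and critical point theory, Topol. Methods Nonlinear Anal. 1 (1993) 151--171.
\bibitem{Debreu} G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA 38 (1952) 886--893.
\bibitem{Dold} A. Dold, Lectures on Algebraic Topology, Springer, Berlin, 1972.
\bibitem{Dold2} A. Dold, The fixed point transfer of fibre-preserving maps, Math. Z. 148 (1976) 215--244.
\bibitem{EM} S. Eilenberg, D. Montgomery, Fixed point theorems for multi-valued transformations, Amer. J. Math. 68 (1946) 214--222.
\bibitem{Georgiev} P.G. Georgiev, Parametric Borwein--Preiss variational principle and applications, Proc. Amer. Math. Soc. 133 (2005) 3211--3225.
\bibitem{HW} W. Hurewicz, H. Wallman, Dimension Theory, Princeton University Press, Princeton, 1941.
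\bibitem{IT} H. Ishibuchi, H. Tanaka, Multiobjective programming in optimization of the interval objective function, European J. Oper. Res. 48 (1990) 219--225.
\bibitem{JK} P. Jordan, M. Kamgarpour, Nash equilibria in games with playerwise concave coupling constraints: Existence and computation, arXiv:2509.14032.
\bibitem{LS} A.C. Lazer, S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, Nonlinear Anal. 12 (1988) 761--775.
\bibitem{Loridan} P. Loridan, $\varepsilon$-solutions in vector minimization problems, J. Optim. Theory Appl. 43 (1984) 265--276.
\bibitem{Martin} D.H. Martin, The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65--76.
\bibitem{OBR} R. Osuna-G\'omez, A. Beato-Moreno, A. Rufi\'an-Lizana, Generalized convexity in multiobjective programming, J. Math. Anal. Appl. 233 (1999) 205--220.
\bibitem{Smale} S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: Dynamical Systems, Academic Press, New York, 1973, 531--544.
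\bibitem{Tesfatsion} L. Tesfatsion, Pure strategy Nash equilibrium points and the Lefschetz fixed point theorem, Internat. J. Game Theory 12 (1983) 181--191.
\bibitem{TSH} V. Thoma, Z. Shen, N. He, On the connectedness of sublevel sets in invex optimization, arXiv:2604.12045.
\bibitem{ZH} C.L. Zhang, N.J. Huang, On Ekeland's variational principle for interval-valued functions with applications, arXiv:2105.04744.
\bibitem{ZLH} C.L. Zhang, Y.C. Liu, N.J. Huang, Approximate solutions in multiobjective interval-valued optimization problems: Existence theorems and optimality conditions, arXiv:2502.12506.
\end{thebibliography}

\end{document}
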